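# ON THE EVALUATION COMPLEXITY OF STRONG SECOND-ORDER SUBPROBLEMS WITH NONNEGATIVITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The penalty method of Fischer, Haeser and Silveira needs, in every iteration, an $\varepsilon$-KKT point whose Hessian is nonnegative up to $\varepsilon$ on the critical cone of that point. How to compute such a point was left open. We study the number of function and derivative evaluations that this task requires when there are $p$ nonnegativity constraints and the objective has a bounded, Lipschitz continuous Hessian and a bounded initial optimality gap. In the worst case over the dimension, this number lies between $c_p\,\varepsilon^{-9(p-20)/16}$ and $C_p\,\varepsilon^{-9p/16-3}$. The optimal exponent is therefore $9p/16$, up to an absolute additive constant. With only two free variables and a sufficiently small fixed tolerance, the number is already exponential in $p$. The lower bounds use no complexity-theoretic hypothesis and hold for randomized algorithms with access to derivatives of every order. The upper bound comes from a deterministic method that minimizes cubic models globally and then rounds once; its arithmetic cost is not counted.

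**Keywords:** nonlinear optimization, second-order optimality conditions, critical cone, evaluation complexity, lower bounds

**Mathematics Subject Classification:** *65K05, 90C26, 90C30, 90C60*

## 1 Introduction

At a regular local minimizer of a nonlinear program, the Hessian of the Lagrangian is nonnegative on the critical cone. Second-order algorithms usually secure this only on a subspace of the cone, and Gould and Toint [7] showed that a barrier method can miss the full condition. Fischer, Haeser and Silveira [6] proposed to penalize only the equality constraints and to solve each inequality constrained subproblem to an approximate form of the full condition, which they call the $KKT(\rho,\varepsilon)$ system. They left the design of a solver for this system as an open problem. Later, Li, Yamakawa, Fukuda and Yamashita [9] removed a rank assumption from one of the sequential conditions of [6] and gave algorithms for it. Their test directions depend on the approximate multipliers, so these algorithms do not address the $KKT(\rho,\varepsilon)$ system.

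The known evidence that this system is difficult concerns arithmetic. Testing copositivity is NP-hard [12], as are testing approximate second-order stationarity [14] and finding a local minimizer of a quadratic program [1]. These obstacles disappear if one counts only evaluations of the problem functions. In that model, several notions of constrained second-order stationarity can be reached at a cost that is polynomial in $1/\varepsilon$, with a degree independent of the number of constraints [5, 8, 10, 11, 15].

We show that no such bound exists for the $KKT(\rho,\varepsilon)$ system, even if its only constraints are $x_1,\dots,x_p\ge0$. For objectives with a bounded, Lipschitz continuous Hessian and a bounded initial gap, the best dimension-independent degree is $9p/16+O(1)$. The reason is that a direction of negative curvature can be excluded from the critical cone by a very small positive slope. A small gradient in unrelated variables then suffices to cancel this slope. We construct quadratic programs that force this situation at every approximate solution.

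Section 2 describes the model and related conditions. Section 3 gives a solver and the upper bound. Section 4 proves a lower bound that is exponential in $p$ in dimension $p+2$, and Section 5 refines the construction to reach the exponent $9p/16$. The lower bounds concern the subproblem of [6]. They do not exclude other ways of obtaining strong second-order limit points.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $e(\xi)$ is the unit coordinate vector of a scalar variable $\xi$.

## 2 On Approximate Second-Order Conditions

For $1\le p\le n$, consider the problem

$$\text{Minimize } f(x)\quad\text{subject to } x\in X:=\mathbb R^p_+\times\mathbb R^{n-p}. \tag{P}$$

Its constraints are affine and linearly independent, so they satisfy Assumption 3.1 of [6]. Let $\mathcal F(p,n)$ be the class of $C^2$ functions on $\mathbb R^n$ such that

$$\|\nabla^2f(x)\|\le1,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le\|x-y\|,\qquad f(0)-\inf_Xf\le1$$

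for all $x,y$. Other finite bounds reduce to these by scaling $f$ and the tolerance. For $x\in\mathbb R^n$, put

$$T(x):=\{d\in\mathbb R^n\mid d_j\ge0\text{ for all } j\le p\text{ with }x_j=0\}.$$

**Definition 2.1.** A point $x\in\mathbb R^n$ is an *$\varepsilon$-KKT point* of (P) if there is $\nu\in\mathbb R^p_+\times\{0\}$ with

$$\|\nabla f(x)-\nu\|\le\varepsilon,\qquad \big\|(\min\{\nu_j,x_j\})_{j\le p}\big\|\le\varepsilon. \tag{2.1}$$

It is an *$\varepsilon$-solution* if, in addition,

$$d^\top\nabla^2f(x)d\ge-\varepsilon\|d\|^2 \tag{2.2}$$

for all $d\in T(x)$ with $\nabla f(x)^\top d=0$. It is a *strong $\varepsilon$-solution* if (2.2) holds for all $d\in T(x)$ with $\nabla f(x)^\top d\le0$.

Condition (2.1) allows infeasible points but implies $\operatorname{dist}(x,X)\le\varepsilon$. The $\varepsilon$-solutions are exactly the primal solutions of the $KKT(\rho,\varepsilon)$ system in [6, Proposition 4.1], with $F_\rho=f$ and $g_j(x)=-x_j$. Our lower bounds hold for $\varepsilon$-solutions, while our algorithm returns a feasible strong $\varepsilon$-solution.

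The conditions for which polynomial bounds are known test other directions. In [8, 10], the direction lies in the null space of the active constraints. In [5, 11, 15], it is a step with $x+d\in X$, so a nearly active constraint can hide negative curvature. In (2.2), a constraint restricts $d$ only if it is exactly active.

An *evaluation* returns the value and all existing derivatives of $f$ at a chosen point of $\mathbb R^n$. An algorithm chooses points adaptively, possibly at random, and returns one of the evaluated points. Let $\mathcal N(\varepsilon,p,n)$ be the least number of evaluations with which some algorithm returns an $\varepsilon$-solution with probability at least $2/3$ for every $f\in\mathcal F(p,n)$. We write $\mathcal N(\varepsilon,p):=\sup_n\mathcal N(\varepsilon,p,n)$.

A $C^\infty$ function $\varphi$ on a Euclidean space is *admissible* if $\|\nabla^2\varphi\|\le1$, its Hessian is $1$-Lipschitz, and $\varphi(0)-\inf\varphi\le1/2$. A random admissible function is *$(\eta,J)$-hard* if every algorithm that makes at most $J$ evaluations of it reaches a point with $\|\nabla\varphi\|\le\eta$ with probability at most $1/2$. The following result of Carmon, Duchi, Hinder and Sidford is needed only in Section 5.

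**Proposition 2.2** ([3, Section 5])**.** *There is an absolute constant $\ell_0\ge1$ with the following property. For every integer $J\ge1$, there is a random $C^\infty$ function $\psi$, on a space whose dimension depends on $J$, such that $\nabla\psi$ and $\nabla^2\psi$ are $\ell_0$-Lipschitz and $\psi(0)-\inf\psi\le12J$. For every randomized algorithm, with probability at least $1/2$, the inequality $\|\nabla\psi\|>1/2$ holds at the first $J$ evaluated points.*

For small $\eta>0$, take $\varsigma:=\sqrt{2\ell_0\eta}$ and $J:=\lfloor\ell_0/(24\varsigma^3)\rfloor$. Then $\varphi(y):=\varsigma^3\psi(y/\varsigma)/\ell_0$ is $(\eta,c\,\eta^{-3/2})$-hard, with an absolute constant $c>0$.

## 3 Generating Strong Approximate Solutions

The iteration below is cubic regularization [13] over the feasible set, as in [4]. Moving onto nearly active constraints is used for the subspace condition in [8]. For the full cone, the rounding threshold has to be chosen with care, and we select it from the sizes of both the variables and the multipliers.

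**Algorithm 1**

Given $\varepsilon\in(0,1]$, set $x^0:=0$, $k:=0$ and

$$\lambda:=\frac{\sqrt\varepsilon}{16\sqrt p},\qquad R:=\frac{\varepsilon}{32\sqrt p},\qquad \sigma:=\frac18\big(\varepsilon\lambda^{3p/4}R\big)^{1/2}.$$

*Step 1:* Compute a global minimizer $x^{k+1}$ over $X$ of

$$m_k(x):=\nabla f(x^k)^\top(x-x^k)+\tfrac12(x-x^k)^\top\nabla^2f(x^k)(x-x^k)+\tfrac13\|x-x^k\|^3.$$

*Step 2:* If $\|x^{k+1}-x^k\|>\sigma$, increase $k$ by one and repeat Step 1. Otherwise, set $z:=x^{k+1}$ and $\mu:=\nabla m_k(z)$.

*Step 3:* Let $s_1>\dots>s_\ell$ be the distinct values among $z_1,\dots,z_p$ that lie in $(0,R)$, and put $s_0:=R$, $s_{\ell+1}:=0$. Let $i\in\{0,\dots,\ell\}$ be the smallest index such that

$$s_{i+1}\le\lambda s_i\qquad\text{or}\qquad\text{no }\mu_j\text{ lies in }\big[\sqrt\varepsilon\,\lambda s_i,\ \sqrt\varepsilon\,\lambda^{-2}s_{i+1}\big]. \tag{3.1}$$

Return the point $\hat x$ obtained from $z$ by setting to zero all $z_j<s_i$ with $j\le p$.

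Step 3 is well defined because $i=\ell$ satisfies (3.1). By the optimality of $z$, we have $\mu\in\mathbb R^p_+\times\{0\}$ and $\mu_jz_j=0$ for all $j$.

**Lemma 3.1.** *The index chosen in Step 3 satisfies $s_i\ge\lambda^{3p/4}R$.*

*Proof.* Every $i'<i$ violates both alternatives in (3.1). The failure of the first gives $s_i\ge\lambda^\ell R$. The failure of the second gives

$$[s_{i'+1},s_{i'}]\subseteq\big[\lambda^2\mu_j/\sqrt\varepsilon,\ \lambda^{-1}\mu_j/\sqrt\varepsilon\big]$$

for some $\mu_j>0$. At most $p-\ell$ multipliers are positive. Thus, if $i>0$, the interval $[s_i,R]$ is covered by at most $p-\ell$ intervals whose endpoints have ratio $\lambda^{-3}$. Hence $s_i\ge\lambda^{3(p-\ell)}R$. Finally, $\min\{\ell,3(p-\ell)\}\le3p/4$. □

**Theorem 3.2.** *Let $f\in\mathcal F(p,n)$ and $\varepsilon\in(0,1]$. Algorithm 1 returns a feasible strong $\varepsilon$-solution after at most $6\sigma^{-3}+2$ evaluations. In particular, for an absolute constant $C$,*

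$$\mathcal N(\varepsilon,p)\le C\,p^{3/4}\,\varepsilon^{-3}\,(256\,p/\varepsilon)^{9p/16}.$$

*Proof.* Taylor's theorem and $m_k(x^{k+1})\le0$ give $f(x^{k+1})\le f(x^k)-\frac16\|x^{k+1}-x^k\|^3$. This proves the evaluation bound, including one evaluation at $\hat x$.

For the last index $k$, define

$$G:=\nabla^2f(x^k)+\tfrac\varepsilon4I,\qquad h:=z-\hat x,\qquad t:=s_i,\qquad \varrho:=s_{i+1}/\lambda.$$

Then $\|G\|\le2$, $h\ge0$, $\mu^\top h=0$ and

$$\|h\|\le\sqrt p\,s_{i+1}=\sqrt\varepsilon\,\varrho/16,\qquad\max\{\|h\|,t\}\le\varepsilon/32,\qquad\sigma\le\varepsilon/16. \tag{3.2}$$

Within distance $\varepsilon/8$ of $x^k$ we have $\nabla^2m_k\preceq G$. Since $z$ minimizes $m_k$ over $X$, it follows that

$$\mu^\top w+\tfrac12w^\top Gw\ge0\qquad\text{if } z+w\in X\text{ and }\|w\|\le\varepsilon/16. \tag{3.3}$$

Taylor's theorem also gives $\|\nabla f(z)-\mu\|\le\frac32\sigma^2$. Therefore $\hat x$ satisfies (2.1) with $\nu=\mu$. Moreover, by Lemma 3.1,

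$$\|\nabla f(\hat x)-(\mu-Gh)\|\le2\sigma^2+\varepsilon\|h\|\le\varepsilon t/32+\varepsilon\|h\|. \tag{3.4}$$

Let $d\in T(\hat x)$ be a unit vector with $d^\top\nabla^2f(\hat x)d<-\varepsilon$. Then $d^\top Gd\le-\varepsilon/2$. We must show that $\nabla f(\hat x)^\top d>0$. By (3.4), it suffices to prove

$$\Sigma:=(\mu-Gh)^\top d\ge\varepsilon t/16+\varepsilon\|h\|. \tag{3.5}$$

Every positive $\hat x_j$ with $j\le p$ is at least $t$. Thus $\hat x+tv\in X$ for all $v\in T(\hat x)$ with $\|v\|\le1$.

Suppose first that $\varrho\le t$. Taking $w=td-h$ in (3.3) gives $0\le t\Sigma+\|h\|^2-\varepsilon t^2/4$. By (3.2), $\Sigma\ge\varepsilon t/8$ and $\|h\|\le t/16$, which proves (3.5).

Now suppose that $\varrho>t$, so that the second alternative in (3.1) holds. Each $\mu_j$ is then either smaller than $\varepsilon t/(16\sqrt p)$ or larger than $16\varrho$. Write $d=d'+d''$, where $d''$ keeps the coordinates with $\mu_j>16\varrho$, and put $\theta:=\|d''\|$. These coordinates are active at $\hat x$, so $d''\ge0$. Consequently,

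$$\mu^\top d''\ge16\varrho\theta,\qquad0\le\mu^\top d'\le\varepsilon t/16,\qquad d'^\top Gd'\le-\varepsilon/2+4\theta.$$

For $\alpha\in[0,1]$, we may take $w=td'-\alpha h$ in (3.3). This yields

$$\alpha t\,h^\top Gd'\le t^2\big(2\theta-3\varepsilon/16\big)+\alpha^2\|h\|^2.$$

The choice $\alpha=0$ shows that $\theta\ge\varepsilon/16$. The choice $\alpha=t/\varrho$, together with (3.2), shows that $h^\top Gd'\le2\varrho\theta$. Since also $h^\top Gd''\le\varrho\theta$, we obtain $\Sigma\ge13\varrho\theta\ge13\varepsilon\varrho/16$. This implies (3.5), because $t<\varrho$ and $\|h\|\le\varrho/16$. □

## 4 An Exponential Lower Bound

Both lower bounds use a quadratic program, known to the algorithm, that forces high accuracy in an independent unconstrained problem.

**Definition 4.1.** Let $\delta\in(0,1]$ and $\tau>0$. A quadratic function $q$ on $\mathbb R^\ell$ with Hessian $H$ is a *$(\delta,\tau)$-cascade* if the following assertions hold:

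a) $q\ge0$ on $\mathbb R^\ell_+$, $q(0)\le1/2$, and $d^\top Hd>0$ for all nonzero $d\ge0$.

b) At every strong $\delta$-solution $x$ of the problem of minimizing $q$ over $\mathbb R^\ell_+$, there is a unit vector $v\in T(x)$ with $v^\top Hv\le-4\delta$ and $\nabla q(x)^\top v\le\tau$.

We write $Q(d):=d^\top Hd$. At a strong $\delta$-solution $x$, by definition,

$$d\in T(x),\quad Q(d)<-\delta\|d\|^2\quad\Longrightarrow\quad\nabla q(x)^\top d>0. \tag{4.1}$$

Applying this to $\pm d$ shows that

$$H+\delta I\text{ is positive semidefinite on }\{d\mid d_j=0\text{ whenever }x_j=0\}. \tag{4.2}$$

Also, since $\nu_jx_j\le|\min\{\nu_j,x_j\}|(\nu_j+|x_j|)$, a $\delta$-KKT point and its multiplier satisfy

$$\nu^\top x\le\delta(\|\nu\|+\|x\|). \tag{4.3}$$

**Lemma 4.2.** *Let $q$ be a $(\delta,\tau)$-cascade in $\ell<p$ variables, and let $A\ge\max\{1,\|H\|\}$. If there is a $(\tau/\sqrt\delta,J)$-hard function $\varphi$ on $\mathbb R^{n-p}$, then $\mathcal N(\delta/(2A),p,n)>J$.*

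*Proof.* The $\delta$-KKT points of $q$ form a bounded set. Indeed, (4.3) bounds $x^\top\nabla q(x)$ from above by $O(1+\|x\|)$ at these points. They lie within $\delta$ of $\mathbb R^\ell_+$, so Definition 4.1 a) bounds the same quantity from below by $\alpha\|x\|^2-O(1+\|x\|)$ for some $\alpha>0$. Let $M$ exceed $1+\|\nabla q\|$ on this set, and define

$$f(x,u,y):=\frac{q(x)+Mu_1+\varphi(y)}{A},\qquad X=\mathbb R^\ell_+\times\mathbb R^{p-\ell}_+\times\mathbb R^{n-p}.$$

Then $f\in\mathcal F(p,n)$, and an evaluation of $f$ can be simulated by one evaluation of $\varphi$. It suffices to show that every $\delta/(2A)$-solution $(x,u,y)$ satisfies $\|\nabla\varphi(y)\|\le\tau/\sqrt\delta$.

Such a point is a $\delta/2$-solution for $Af$. In particular, $x$ is a $\delta$-KKT point of $q$ and $\|\nabla\varphi(y)\|\le1$. Take $d\in T(x)$ and $d_y$ with

$$\varsigma:=\nabla q(x)^\top d+\nabla\varphi(y)^\top d_y\le0.$$

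Append the component $-\varsigma/M\ge0$ in the variable $u_1$. This makes the slope zero, preserves the curvature, and at most doubles the squared norm. Hence

$$Q(d)+d_y^\top\nabla^2\varphi(y)d_y\ge-\delta\big(\|d\|^2+\|d_y\|^2\big). \tag{4.4}$$

With $d_y=0$, this says that $x$ is a strong $\delta$-solution for $q$. Let $v$ be as in Definition 4.1 b). If $\|\nabla\varphi(y)\|>\tau/\sqrt\delta$, then (4.4) applies to $d=v$ and $d_y=-\sqrt\delta\,\nabla\varphi(y)/\|\nabla\varphi(y)\|$. It gives $-3\delta\ge-\delta(1+\delta)$, a contradiction. □

In the first cascade, each nonzero pair of variables forces the next pair, which has a smaller scale, to be nonzero as well.

**Lemma 4.3.** *Let $m\ge1$, $0<\delta\le1/64$, $\gamma:=4\delta$ and $\kappa:=4\sqrt\delta$. Then*

$$q(a,b):=\sum_{i=1}^m\Big(\tfrac12(a_i+b_i-\kappa^i)^2+\gamma a_ib_i\Big)$$

*is a $(\delta,\kappa^{m+2})$-cascade with $\|H\|\le3$.*

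*Proof.* Property a) and the norm bound are immediate. Let $x=(a,b)$ be a strong $\delta$-solution. The first pair is nonzero, since otherwise $\partial q/\partial a_1=-\kappa<-\delta$, contrary to (2.1). The vector $v^i:=e(b_i)-e(a_i)$ has $Q(v^i)=-8\delta$. Thus (4.2) implies $a_ib_i=0$ for all $i$.

Suppose that the $i$th pair is nonzero. By symmetry, assume $a_i\ne0=b_i$. Then $v^i\in T(x)$ and $\nabla q(x)^\top v^i=\gamma a_i$. The direction $v^i-2\gamma e(a_i)$ has curvature $-8\delta$, squared norm at most $3$, and slope $\gamma(2\kappa^i-a_i)$. By (4.1), $a_i<2\kappa^i$.

If $i<m$ and the next pair were zero, then $v^i+\sqrt\gamma\,e(a_{i+1})\in T(x)$ would have curvature $-4\delta$, squared norm at most $3$, and slope $\gamma a_i-2\gamma\kappa^i<0$. This contradicts (4.1).

By induction, the last pair is nonzero. The unit vector $v^m/\sqrt2$ has curvature $-4\delta$ and slope at most $\sqrt2\gamma\kappa^m\le\kappa^{m+2}$. □

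We next need a hard function of two variables. Hiding a descending path goes back to Vavasis [16]; see Bubeck and Mikulincer [2] for randomized algorithms. The following simple version has a Lipschitz Hessian. We do not optimize its exponent.

**Lemma 4.4.** *There is an absolute constant $c>0$ such that an $(\eta,c\,\eta^{-1/9})$-hard function on $\mathbb R^2$ exists for every $\eta>0$.*

*Proof.* Fix an even $C^\infty$ function $\chi$ that equals $1$ on $[0,1/4]$, vanishes on $[1/2,\infty)$, and has $\chi'<0$ in between. Fix a $C^\infty$ function $S:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $N$ be a large integer. Let $\xi_0:=0$, and let $\xi_1,\dots,\xi_N$ be independent and uniform on $\{1,\dots,N\}$. Define

$$\Gamma(u):=\frac1N\sum_{i=1}^N(\xi_i-\xi_{i-1})\,S\big(N(u-1)-i+1\big),\qquad D(u):=100(2+\tanh u),$$

$$\psi(u,v):=\frac{u^2}2+\frac{v^2}{N^2}-D(u)\,\chi\big(N(v-\Gamma(u))\big).$$

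Then $\psi(0)-\inf\psi\le300$, $0\le\Gamma\le1$ and $\Gamma'=O(N)$. The second and third derivatives of $\psi$ are $O(N^6)$. We call $\{|v-\Gamma(u)|\le1/(2N)\}$ the tube.

We claim that $\|\nabla\psi\|\ge1/(2N^3)$ everywhere except in the part of the tube with $u>2$. Note that $D'>0$, and that $7\le D'\le100$ on $[-2,2]$.

- Let $u\le1$, so that $\Gamma=0$. If $|v|\le1/(4N)$, then $\partial_u\psi=u-D'(u)\le-2$. Otherwise, neither term of $\partial_v\psi$ has sign opposite to $v$, and $|\partial_v\psi|\ge2|v|/N^2$.
- If $u\ge1$ and the point is outside the tube, then $\partial_u\psi=u\ge1$.
- In the tube with $1\le u\le2$, we have $\partial_u\psi+\Gamma'\partial_v\psi=u-D'\chi+O(1/N)$. If $|u-D'\chi|\ge1/2$, then $\|\nabla\psi\|$ is at least a constant times $1/N$. Otherwise $1/200\le\chi\le5/14$. There $|\chi'|$ is bounded away from zero, so $|\partial_v\psi|$ is at least a constant times $N$.

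This proves the claim for large $N$.

Consider an algorithm that makes at most $N/6$ evaluations, and fix its random choices. In a modified run, answer the $t$th query with $\psi$ if $u\le1+t/N$, and with $u^2/2+v^2/N^2$ otherwise. By induction, the $t$th query depends only on $\xi_1,\dots,\xi_{t-1}$.

If this query has $u>1+t/N$, then $N\Gamma(u)$ is a convex combination of at most two of $\xi_t,\dots,\xi_N$, with weights determined by $u$. One weight is at least $1/2$, so the query lies in the tube with conditional probability at most $3/N$. With probability at least $1/2$, this happens for no $t$. In that event, the modified run is the true run, and no query lies in the tube with $u>2$.

Finally, $\varphi:=\psi/(CN^6)$ is admissible for a suitable absolute constant $C$. Choose $N:=\lfloor(3C\eta)^{-1/9}\rfloor$. If this $N$ is too small for the argument above, decreasing $c$ makes $c\,\eta^{-1/9}<1$, and the assertion is vacuous. □

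**Theorem 4.5.** *There is an absolute constant $c>0$ such that, for all $p\ge3$ and $0<\varepsilon\le1/384$,*

$$\mathcal N(\varepsilon,p,p+2)\ge c\,(96\,\varepsilon)^{-p/36}.$$

*Proof.* Apply Lemma 4.3 with $m:=\lceil p/2\rceil-1$ and $\delta:=6\varepsilon$. The cascade has $2m<p$ variables, and

$$\tau/\sqrt\delta=4\kappa^{m+1}\le4(96\varepsilon)^{p/4}.$$

The result follows from Lemma 4.2 with $A=3$ and Lemma 4.4. □

Thus no solver for the $KKT(\rho,\varepsilon)$ system has an evaluation bound that is polynomial in $n$ and $1/\varepsilon$, however much arithmetic it performs.

## 5 Attaining the Optimal Exponent

Lemma 4.3 spends two constraints on each factor $\sqrt\delta$. Lemma 3.1 suggests that four constraints might yield three such factors, with three positive variables sharing one positive multiplier. We now realize this pattern with a fixed number of auxiliary variables.

Fix $m\ge1$ and put $L:=3m$. Let

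$$\pi(t):=\tfrac1{16}(1-t^2)(4-t^2)^2,\qquad z^i:=(1,i,\dots,i^6)\in\mathbb R^7_+\quad(i=1,\dots,L).$$

Let the $l$th row of $B\in\mathbb R^{L\times7}$ contain the coefficients of the polynomial $t\mapsto\pi(t-l)$. Then $(Bz^i)_l=\pi(i-l)$, and therefore

$$(Bz^i)_i=1,\qquad(Bz^i)_l=0\ \text{ if }1\le|l-i|\le2,\qquad(Bz^i)_l<0\ \text{ if }|l-i|\ge3. \tag{5.1}$$

For a constant $K$ to be chosen, set

$$\gamma:=K\delta,\qquad\kappa:=K\sqrt\delta,\qquad s:=(\kappa,\kappa^2,\dots,\kappa^L),$$

so that $\kappa^2=K\gamma$. The $4m+16$ variables are $x=(a,b,z)\in\mathbb R^L\times\mathbb R^{m+9}\times\mathbb R^7$. Define the linear forms

$$\begin{aligned}
\Lambda_j(x)&:=\kappa^2a_{3j-2}+\kappa a_{3j-1}+a_{3j}&&(j=1,\dots,m),\\
\Lambda_{m+h}(x)&:=z_h&&(h=1,\dots,7),\\
\Lambda_{m+8}(x)&:=\Lambda_{m+9}(x):=0,
\end{aligned}$$

and the quadratic function

$$q(x):=\tfrac12\|a+Bz-s\|^2+\tfrac\gamma2\big(\|b\|^2+\|z\|^2\big)+\sum_{j=1}^{m+9}b_j\Lambda_j(x)+\sum_{j<k}b_jb_k. \tag{5.2}$$

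The variables $z$ allow each $a_i$ to decrease along a direction of small curvature. The last nine components of $b$ exclude unwanted approximate solutions, including infeasible ones.

**Lemma 5.1.** *For every $m\ge1$, there are $K,A\ge1$ such that, for all sufficiently small $\delta>0$, the function (5.2) is a $(\delta,\kappa^{3m+1})$-cascade with $\|H\|\le A$.*

*Proof.* The letter $C$ denotes constants that depend only on $m$, and not on $K$ or $\delta$. We choose $K$ large in terms of these constants, and then $\delta$ so small that $\kappa\le1/K$. The bound $\|H\|\le C$ and property a) of Definition 4.1 follow from (5.2), since its last two sums are nonnegative on the orthant.

Let $x$ be a strong $\delta$-solution. Put

$$x^*:=(s,0,0),\qquad w:=x-x^*,\qquad g:=\nabla q(x),\qquad\mu:=\nabla q(x^*),$$

$$r:=a+Bz-s,\qquad E:=\|r\|^2+\gamma\|b\|^2+\gamma\|z\|^2,\qquad W:=\sqrt{E/\gamma}.$$

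Then $\|w\|\le CW$. The only nonzero components of $\mu$ belong to $b_1,\dots,b_m$, and they equal $\Lambda_j(x^*)=3\kappa^{3j}$. Since $q(x^*)=0$, we have

$$g=\mu+Hw,\qquad g^\top w=2q(x)-\mu^\top w. \tag{5.3}$$

For $j\le m$ and $i\in\{3j-2,3j-1,3j\}$, define

$$v^i(\theta):=(-Bz^i,0,z^i)+\theta e(b_j),\qquad\theta_i:=\frac{\gamma(\|z^i\|^2+2)}{\kappa^{3j-i}}\le\frac CK\le1.$$

By (5.1), $Q(v^i(\theta))=\gamma\|z^i\|^2+\gamma\theta^2-2\theta\kappa^{3j-i}$. For $\theta\in[\theta_i,1]$, the vector $v=v^i(\theta)$ therefore satisfies

$$1\le\|v\|\le C,\qquad Q(v)\le-3\gamma,\qquad Q(v)+2\delta\|v\|^2\le-\gamma. \tag{5.4}$$

If $a_i\ne0$, then $v\in T(x)$ by (5.1), and so $g^\top v>0$ by (4.1). Also,

$$0\le\mu^\top v^i(\theta_i)\le C\gamma\kappa^i. \tag{5.5}$$

*Step 1: The bilinear terms are small.* We prove that

$$b_j=0\ \ (j>m),\qquad\|b\|_1\le\frac CK\|z\|,\qquad|2q(x)-E|+|\mu^\top w|\le\frac CKE. \tag{5.6}$$

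This is clear if $b=0$. Suppose that $\beta:=b_j\ne0$, and apply (4.2) to the $2\times2$ principal submatrices that contain $b_j$. Their determinants show that all other components of $b$ vanish, and that $z_h=0$ if $j=m+h$ with $h\le7$. If $j\le m$, they also show that $a_{3j-1}=a_{3j}=0$, because $(\gamma+\delta)(1+\delta)<\kappa^2$.

Choose $k\in\{m+8,m+9\}\setminus\{j\}$. For $\theta\in\{\gamma,1\}$, the direction $d=\theta e(b_k)-e(b_j)\in T(x)$ has

$$Q(d)+\delta\|d\|^2=(\gamma+\delta)(1+\theta^2)-2\theta<0.$$

By (4.1), $(\theta-\gamma)\beta>\Lambda_j(x)$. The choice $\theta=\gamma$ gives $\Lambda_j(x)<0$. Hence $j\le m$ and, for $i:=3j-2$, we have $\Lambda_j(x)=\kappa^2a_i<0$. The choice $\theta=1$ now gives $\beta\ge-|a_i|/2$.

Since $a_i\ne0$, we also have

$$0<g^\top v^i(1)=\gamma z^\top z^i-(\kappa^2-\gamma)\beta-\kappa^2|a_i|.$$

For either sign of $\beta$, the last two inequalities imply

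$$|a_i|+|\beta|\le C\|z\|/K\le CW/K. \tag{5.7}$$

Next we show that $s_i\le CW/K$. If $a_l=0$ for some $l<i$, this follows from $s_i\le\kappa s_l\le\kappa\|w\|$. Otherwise, let $s'$ be obtained from $s$ by setting its first $i$ entries to zero, so that $\|s'\|\le2\kappa s_i$. The vector $\tilde w:=(a-s+s',0,z)$ vanishes wherever $x$ does. It satisfies

$$Q(\tilde w)+\delta\|\tilde w\|^2=\|r+s'\|^2+\gamma\|z\|^2+\delta\|\tilde w\|^2\le C(E+\kappa^2s_i^2)$$

and $\tilde w^\top(H+\delta I)e(b_j)=\kappa^2(a_i-s_i)$. The Cauchy–Schwarz inequality for the semidefinite form (4.2) gives

$$\kappa^4s_i^2\le\kappa^4(a_i-s_i)^2\le C\gamma(E+\kappa^2s_i^2)=C\gamma^2W^2+\frac CK\kappa^4s_i^2.$$

For large $K$, this again yields $s_i\le CW/K$.

Finally, $2q(x)-E=2\kappa^2\beta a_i$ and $\mu^\top w=3\kappa^2\beta s_i$. In absolute value, both are at most $C\kappa^2W^2/K^2=CE/K$. This proves (5.6).

If $E=0$, then $x=x^*$ and we pass directly to Step 5. Assume from now on that $E>0$. By (5.3), (5.6) and $\delta\|w\|^2\le CE/K$,

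$$E/2\le g^\top w\le2E,\qquad2q(x)-2\delta\|w\|^2\ge E/2. \tag{5.8}$$

*Step 2: Moving towards $x^*$ cancels positive slopes.* Let $v\in T(x)$ with $g^\top v\ge0$, and put $t:=g^\top v/g^\top w$. Since $x^*\ge0$, we have $-w\in T(x)$. Thus $v-tw$ belongs to $T(x)$ and has slope zero. Expanding with (5.3) gives

$$Q(v-tw)=Q(v)+2t\mu^\top v-2t^2q(x).$$

Now use (2.2), the bound $\|v-tw\|^2\le2\|v\|^2+2t^2\|w\|^2$, and (5.8). We obtain

$$\tfrac12t^2E-2t\mu^\top v\le Q(v)+2\delta\|v\|^2. \tag{5.9}$$

*Step 3: We have $\|w\|\le C\sqrt E$.* By (5.6) and $a-s=r-Bz$, it suffices to bound $z$. Suppose that $z\ne0$, and let $z_h$ be a component of largest absolute value. Put $v:=e(b_{m+h})$. Then $\mu^\top v=0$ and $Q(v)=\gamma$, while (5.6) gives

$$|g^\top v-z_h|\le\|b\|_1\le|z_h|/2.$$

If $z_h>0$, then (5.9) gives $t^2E\le4\gamma$. Hence $z_h/2\le t\,g^\top w\le4\sqrt{\gamma E}$.

If $z_h<0$, take $d:=v-\gamma e(z_h)\in T(x)$. It satisfies $Q(d)\le-\gamma+C\gamma^2<-\delta\|d\|^2$. By (4.1),

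$$|z_h|/2\le\gamma\,\big|(B^\top r)_h+\gamma z_h\big|\le C\sqrt E.$$

*Step 4: Every $a_i$ is nonzero.* Let $\nu$ be the multiplier in (2.1). Since $\nu^\top x^*\ge0$, inequality (4.3) and Step 3 give

$$E/2\le g^\top w\le\nu^\top x+\delta\|w\|\le C\delta\big(1+\sqrt E\big).$$

Thus $E\le C\delta$, and $\|w\|\le C\sqrt\delta<\kappa=s_1$. It follows that $a_1\ne0$.

Suppose that $a_i\ne0$, and apply (5.9) to $v=v^i(\theta_i)$. Its left side is at least $-2(\mu^\top v)^2/E$, and its right side is at most $-\gamma$ by (5.4). With (5.5), this gives $E\le C\gamma\kappa^{2i}$. Therefore

$$\|w\|\le C\sqrt\gamma\,\kappa^i=\frac C{\sqrt K}\,\kappa^{i+1}<\kappa^{i+1}. \tag{5.10}$$

If $i<L$, this implies $a_{i+1}\ne0$. By induction, $a_L\ne0$ and (5.10) holds for $i=L$.

*Step 5: The required direction.* The vector $v:=v^L(\theta_L)$ belongs to $T(x)$. By (5.5) and (5.10),

$$g^\top v=\mu^\top v+w^\top Hv\le C\sqrt\gamma\,\kappa^L\le\kappa^{L+1}.$$

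By (5.4), the unit vector $v/\|v\|$ has slope at most $\kappa^{L+1}$ and curvature at most $-3\gamma/C\le-4\delta$. □

**Theorem 5.2.** *For every $p\ge1$, there are constants $c_p,C_p>0$ such that*

$$c_p\,\varepsilon^{-9(p-20)/16}\ \le\ \mathcal N(\varepsilon,p)\ \le\ C_p\,\varepsilon^{-9p/16-3}\qquad\text{for all }\varepsilon\in(0,1].$$

*Proof.* The upper bound is Theorem 3.2. Since $\mathcal N\ge1$, it suffices to prove the lower bound for $p\ge21$ and sufficiently small $\varepsilon$. Take

$$m:=\lfloor(p-17)/4\rfloor\ge(p-20)/4,$$

and apply Lemma 5.1 with $\delta:=2A\varepsilon$. The cascade has $4m+16<p$ variables, and

$$\eta:=\tau/\sqrt\delta=K^{3m+1}\delta^{3m/2}.$$

Lemma 4.2, with the hard function obtained from Proposition 2.2, gives

$$\mathcal N(\varepsilon,p)\ge c\,\eta^{-3/2}\ge c_p\,\varepsilon^{-9m/4}\ge c_p\,\varepsilon^{-9(p-20)/16}.\qquad\square$$

We have not determined the additive constant in the exponent, nor the sharp exponent in dimension $p+2$. Our last example shows that Theorem 3.2 cannot be extended to arbitrary affine constraints unless the bound also depends on their geometry.

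**Example 5.3.** For $0<\tau\le1/4$ and an admissible $\varphi$ on $\mathbb R^2$, consider

$$\text{Minimize } -\tfrac12x^2+u+\varphi(y)\quad\text{subject to }\quad0\le x\le\tau,\quad u\ge0.$$

The active constraint gradients are linearly independent at every feasible point, and the objective obeys the three bounds of Section 2 on this feasible set. Let $(x,u,y)$ solve the $KKT(\rho,\varepsilon)$ system of [6] with $\varepsilon=1/4$. Then $|x|\le1/2$ and $\|\nabla\varphi(y)\|\le1/4$.

If $x\ne\tau$, one of the directions $(\pm1,|x|,0)$ is critical and violates (2.2). Hence $x=\tau$. If $\|\nabla\varphi(y)\|\ge2\tau$, then

$$d=\Big(-1,\ \tfrac12\|\nabla\varphi(y)\|-\tau,\ -\frac{\nabla\varphi(y)}{2\|\nabla\varphi(y)\|}\Big)$$

is critical, with curvature at most $-3/4$ and $\|d\|^2<2$. This also violates (2.2). Thus $\|\nabla\varphi(y)\|<2\tau$, and Lemma 4.4 shows that at least $c\,(2\tau)^{-1/9}$ evaluations are needed in the worst case. This number is unbounded as $\tau\searrow0$, although there are only four variables and three constraints, and the tolerance is fixed.
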